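# Troubleshooting: a short proof of NP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vomlelová and Vomlel [9] proved that it is NP-complete to decide whether a troubleshooting problem with dependent actions has a sequence whose expected cost of repair is within a given bound. Their result holds for a single fault and for independent faults. We prove both cases at once by a reduction from set cover. One very probable fault, which no action solves, makes the expected cost measure the number of actions used, so their order never has to be analyzed. A variant of the reduction gives hardness with unit costs, equal priors, deterministic actions solving at most three faults each, and no unsolvable fault.

## 1 Introduction

A troubleshooting model lists the *faults* $F\in\mathcal F$ that a device may have and the *actions* $A\in\mathcal A$ that may solve them. The goal is to choose and order actions so that the repair is cheap on average. The idea of our proof can be seen in a small example, which we give ahead of the definitions.

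### 1.1 Worn printer example

A printer has exactly one of four faults. Each of the minor faults $F_1,F_2,F_3$ has probability $1/12$. With the remaining probability $3/4$ the printer is worn out (fault $F_0$), and no action helps. For $i=1,2,3$, action $A_i$ solves $F_i$, while $A_4$ solves both $F_1$ and $F_2$. Each action costs 1. If our actions all fail, we call service at cost 36.

| Sequence | Expected cost of actions | Expected cost of service | Total |
|---|---|---|---|
| $A_4$ | $1$ | $30$ | $31$ |
| $A_4,A_3$ | $1+\frac{10}{12}$ | $27$ | $28\frac{10}{12}$ |
| $A_3,A_4$ | $1+\frac{11}{12}$ | $27$ | $28\frac{11}{12}$ |
| $A_1,A_2,A_3$ | $1+\frac{11}{12}+\frac{10}{12}$ | $27$ | $29\frac{9}{12}$ |

Table 1: Four sequences for the worn printer

Service is so expensive that every minor fault should be covered. The printer is so often worn out that we usually pay for the whole sequence, whatever its order. As a result, the sequences in Table 1 that cost at most 29 are those covering the minor faults with two actions.

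### 1.2 Task specification

We use the model of [9]. The input gives a prior $p(F)$ for each fault, a cost $c_A$ for each action, the probabilities $p(A=yes\mid F)$ that $A$ solves $F$, and a penalty $c_{CS}$ for calling service. All these numbers are nonnegative rationals written in binary. We speak of *dependent actions* when an action is allowed to solve several faults.

There are two standard assumptions on the faults.

- *Single fault.* Exactly one fault is present, and it is $F$ with probability $p(F)$.
- *Independent faults.* The faults occur independently with probabilities $p(F)$, and we condition on at least one being present. This event has probability $z=1-\prod_F(1-p(F))$, assumed positive.

The device works as soon as all present faults have been solved. Given the faults, the attempts of the actions on them succeed independently. This last convention is needed only for membership in NP, because the actions in our reductions are deterministic.

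**Definition 1** A *troubleshooting sequence* $\mathbf s$ is a list of distinct actions. They are performed in turn until the device works, and $c_{CS}$ is paid if it still does not work at the end of the list. The *expected cost of repair* $ECR(\mathbf s)$ is the expected total payment.

### 1.3 Known results

When the actions are independent and each solves one fault, sorting them by a suitable ratio gives an optimal order, both for a single fault [5] and for independent faults [8].

For dependent actions, NP-completeness under the two assumptions is Theorems 1 and 2 of [9]. That proof starts from exact cover by 3-sets. It evaluates the cost of an exact cover in closed form, and then bounds the probability of reaching each step of any other sequence. The calculation is done once for each assumption.

Lín [7] identified a special case of single fault troubleshooting with min-sum set cover. He deduced that it is NP-hard to approximate within $4-\varepsilon$, a stronger conclusion that we do not recover. His reduction is immediate, but the difficulty then lies in the inapproximability theorem of Feige, Lovász and Tetali [2].

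Our proof borrows two ideas. Encoding elements as faults and sets as actions, with a large penalty that forces a cover, comes from [9]. Putting nearly all probability on one case, so that the steps taken in that case form a small set cover, is a known device for decision trees; see Cicalese, Laber and Saettler [1, Section 4]. Here we combine the two by means of an unsolvable fault.

## 2 Complexity of troubleshooting with dependent actions

The only outside result we need is the NP-completeness of the following problem.

> **Set cover:** The input is a set $U$ of $n\ge1$ elements, a family $\mathcal S$ of subsets of $U$, and a positive integer $k$. The question is whether at most $k$ members of $\mathcal S$ have union $U$. The problem is NP-complete [6], even if all members of $\mathcal S$ have at most three elements [3, problem SP5].

### 2.1 Reduction

Fix either assumption on the faults. From $\langle U,\mathcal S,k\rangle$ we build the following model.

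- Each $u\in U$ gives a fault $F_u$ with prior $\varepsilon=\frac1{n(k+2)}$.
- One more fault $F_0$ has prior $\frac{k+1}{k+2}$.
- Each $S\in\mathcal S$ gives an action of cost 1. It solves the faults $F_u$, $u\in S$, with certainty and never solves any other fault. In particular, nothing solves $F_0$.

Let $\alpha$ be the probability that $F_0$ is present. Let $\beta$ be the probability that a given $F_u$ is the only fault present. For a single fault, $\alpha=p(F_0)$ and $\beta=\varepsilon$. For independent faults, $\alpha=p(F_0)/z$ and $\beta=\varepsilon(1-\varepsilon)^{n-1}(1-p(F_0))/z$. In both cases these numbers are computable in polynomial time, and

$$\alpha\ge\frac{k+1}{k+2},\qquad \beta>0. \tag{1}$$

We complete the instance by setting

$$c_{CS}=\frac{k+1}{\beta},\qquad K=k+\alpha\, c_{CS}.$$

### 2.2 Single fault and independent faults

**Lemma 1** *Let $\mathbf s$ be a sequence of $r$ actions in the model of Section 2.1. If the corresponding sets cover $U$, then*

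$$\alpha r\;\le\; ECR(\mathbf s)-\alpha\,c_{CS}\;\le\; r. \tag{2}$$

*If they do not, then $ECR(\mathbf s)>K$.*

**Proof.** If the sets cover $U$, the penalty is paid exactly when $F_0$ is present. So the middle term of (2) is the expected number of actions performed. The number performed is always at most $r$, and it equals $r$ when $F_0$ is present.

If some $u$ is not covered, the penalty is paid when $F_0$ is present, and also when $F_u$ is the only fault. These events are disjoint, so $ECR(\mathbf s)\ge(\alpha+\beta)\,c_{CS}=K+1$. □

**Theorem 1** *Under the single fault assumption, and likewise under the assumption of independent faults, the following problem is NP-complete: given a model with dependent actions and a rational $K>0$, decide whether some troubleshooting sequence $\mathbf s$ has $ECR(\mathbf s)\le K$.*

**Proof.** Apply the reduction of Section 2.1. By (2), a cover with at most $k$ sets, listed in any order, has $ECR\le K$. Conversely, let a sequence of $r$ actions have $ECR\le K$. By Lemma 1 its sets cover $U$ and $\alpha r\le k$. Now (1) gives

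$$r\le\frac{k(k+2)}{k+1}<k+1,$$

so the cover has at most $k$ sets. This proves NP-hardness.

For membership in NP, guess a sequence $A_1,\dots,A_r$ in an arbitrary model and put $w_i(F)=p(F)\prod_{j\le i}(1-p(A_j=yes\mid F))$. The probability that the device still fails after $i$ actions is

$$f_i=\sum_F w_i(F)\qquad\text{or}\qquad f_i=\frac1z\Big(1-\prod_F\big(1-w_i(F)\big)\Big),$$

for a single fault and for independent faults respectively. Hence $ECR=\sum_{i=1}^r c_{A_i}f_{i-1}+c_{CS}f_r$ can be computed exactly in polynomial time. □

*Remark.* The general troubleshooting task of [9] also allows questions, and its strategies are trees. In a model without questions every strategy is a sequence, so the general task is NP-hard as well.

### 2.3 Restricted models

The proof of Theorem 1 is complete. However, the instances built in [9] have equal priors and do not depend on an unsolvable fault, and one may ask whether our approach gives up these features. It does not: we can split $F_0$ into many faults that must be solved one at a time.

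**Theorem 2** *Under either assumption, the problem of Theorem 1 remains NP-complete when all actions cost 1, all priors equal $1/|\mathcal F|$, all $p(A=yes\mid F)$ are 0 or 1, each action solves at most three faults, and each fault is solved by some action. The same holds if sequences are required to solve every fault, so that the penalty plays no role.*

**Proof.** Membership in NP follows as before. For hardness, start from set cover with sets of at most three elements. We may assume that $\bigcup\mathcal S=U$ and $k\le n$. In Section 2.1, replace $F_0$ by $N=n(k+1)$ new faults, each with a new action of cost 1 that solves just this fault. There are now $M=n(k+2)$ faults, and each gets prior $1/M$.

Let $q_j$ be the probability that at least one of $j$ given faults is present. It equals $j/M$ for a single fault and $(1-(1-1/M)^j)/z$ for independent faults. In both cases $q_j$ is increasing and concave in $j$, with $q_0=0$ and $q_M=1$, so $q_j\ge j/M$. An action whose predecessors leave $j$ faults uncovered is performed with probability $q_j$. Set

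$$K=k+q_1+\dots+q_N,\qquad c_{CS}=M(k+N+1).$$

A cover with at most $k$ sets, followed by the $N$ new actions, solves every fault and has $ECR\le K$.

Conversely, let $ECR(\mathbf s)\le K$. Then $\mathbf s$ covers every fault, since otherwise $ECR(\mathbf s)\ge q_1c_{CS}>k+N\ge K$. Delete each action that covers no fault left uncovered by its predecessors; this does not increase the cost. There remain the $N$ new actions and $r$ actions whose sets cover $U$. At least $j$ faults are uncovered just before the $j$-th action from the end. Therefore

$$K\;\ge\; q_1+\dots+q_{N+r}\;\ge\; q_1+\dots+q_N+r\,q_N .$$

Thus $r\,q_N\le k$. Since $q_N\ge N/M=\frac{k+1}{k+2}$, we get $r\le k$ as in Theorem 1. □

## 3 Conclusions

Troubleshooting with dependent actions is hard already because one must choose which actions to use. A probable unsolvable fault separates this choice from the question of order. The hardness proof of Theorem 1 then needs no step-by-step probabilities and no summation. It uses the fault distribution only through the two inequalities (1), which is why one argument serves for both a single fault and independent faults.
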